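# Existence of Sum of Squares Ellipsoid Bounds Is Undecidable, Even for One Smooth Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie and Demmel enclose the $x$-part of the real solutions $(x,\mu)$ of a polynomial system in an ellipsoid, computed from a sum of squares (SOS) certificate with multipliers of degree $N$. Under an archimedean assumption, the traces of these ellipsoids converge to the minimum. We prove that without this assumption no algorithm can decide whether they converge, or even whether the method returns an ellipsoid for some $N$. This holds for one unknown $x$ and one equation with integer coefficients, of bounded degree in a bounded number of parameters. The equation defines a nonsingular, noncompact hypersurface whose projection to the $x$-axis is $[-1,1]$. The method is either exact at a finite degree or infeasible at every degree, and the first feasible degree has no computable bound. With three added inequalities, whose products are not used, the same holds for compact solution sets. With one added inequality, the limit of the bounds is finite but cannot be computed within any constant factor.

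**Key words:** Bounded polynomial, Ellipsoid, Hilbert's tenth problem, Polynomial system, Real algebraic geometry, Sum of squares (SOS), Undecidability

## 1. Introduction

Consider finitely many polynomial equations and inequalities

$$\phi_i(x,\mu)=0,\qquad \rho_j(x,\mu)\le 0 \tag{1.1}$$

in unknowns $x\in\mathbb R^n$ and parameters $\mu\in\mathbb R^r$. The projected solution set is

$$\mathcal S=\{x\in\mathbb R^n:\ (x,\mu)\text{ satisfies (1.1) for some }\mu\in\mathbb R^r\}.$$

Nie and Demmel [12] introduced semidefinite programs $E_N$, indexed by a degree $N$, whose feasible points are ellipsoids containing $\mathcal S$. They proved convergence to the minimum trace under an assumption that forces both $x$ and $\mu$ to be bounded. They left open how large the degree must be.

The problem itself only requires $x$ to be bounded. It is therefore natural to ask for which systems with bounded $\mathcal S$ the method works, and at which degree it first returns a bound.

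We show that neither question has an algorithmic answer. From a Diophantine equation we construct a single equation $\phi(x,\mu)=0$, with $n=1$, which defines a nonsingular hypersurface and has $\mathcal S=[-1,1]$. There are two possibilities (Theorem 5.1).

* If the Diophantine equation is solvable, then $E_N$ returns exactly $[-1,1]$ for all large $N$.
* If it is not, then every $E_N$ is infeasible. In fact, sums of squares modulo $\phi$ then prove no inequality in $x$ except those valid on the whole real line.

The obstruction is thus not a boundary effect, and it cannot be removed by accepting a larger ellipsoid. Section 5.1 gives versions for systems with an a priori bound on $x$, with a compact solution set, or with a large ball constraint.

Most earlier work concerns the compact case. Degree bounds under the archimedean assumption are given in [4, 13]. Sharp bounds for Schmüdgen's theorem [15] were obtained recently in [19], and the minimum volume version of $E_N$ is studied in [18]. It is NP-hard to test the archimedean assumption [2], and to test finite convergence of Lasserre's hierarchy [9] under it [20]. On the positive side, Augustin [3] solved the membership problem for univariate quadratic modules, and Wagner [21] gave a decision procedure for the archimedean assumption. When $r=0$, that assumption is equivalent to the feasibility of some $E_N$. So the undecidability proved here is caused by the projection, which is the distinctive feature of [12].

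It is known that a bounded polynomial need not have an SOS certificate of boundedness; see Schweighofer [16]. It is also known that rings of bounded polynomials need not be finitely generated [11, 14]. Our proof places a Diophantine equation inside such a ring. It uses two classical devices: encoding integer zeros as solutions of a linear differential equation [1, 5], and defining a subring by conditions on derivatives, known as pinching [7]. We arrange that an integer zero supplies exactly the bounded polynomial needed to certify a bound on one coordinate. The resulting variety is singular. To reach a smooth hypersurface we extend bounded polynomials to a neighborhood of the variety that is fixed *before their degrees are known*, and then apply a theorem of Schweighofer [17].

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $1$-norm. A polynomial $f$ is *SOS modulo* $\phi$ if $f+\lambda\phi$ is a sum of squares of real polynomials for some real polynomial $\lambda$. A polynomial $H$ is *even* if $H(-b)=H(b)$.

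Section 2 recalls the programs $E_N$, and Section 3 states the known theorems that we use. Section 4 constructs the ring that encodes a Diophantine equation. Section 5 proves the main results, and Section 6 gives two examples.

## 2. Ellipsoid Bounds via SOS

A closed ellipsoid with center $z$ and shape matrix $P\succ0$ is the set where

$$f_{P,z}(x)=1-(x-z)^TP^{-1}(x-z)$$

is nonnegative. Let $p^*$ be the infimum of $\operatorname{trace}(P)$ over the ellipsoids containing $\mathcal S$. The relaxation of [12] is

$$
E_N:\qquad
\begin{aligned}
p_N^*=\inf\ &\operatorname{trace}(P)\\
\text{s.t. }\ &f_{P,z}+\sum_i\lambda_i\phi_i+\sum_j\sigma_j\rho_j\ \text{ is SOS},\\
&\sigma_j\text{ is SOS},\quad \deg\lambda_i\le N,\quad\deg\sigma_j\le N .
\end{aligned}
$$

We set $p_N^*=+\infty$ if $E_N$ is infeasible. The sequence $p_N^*$ is nonincreasing, and $p_N^*\ge p^*$. For $n=1$ the ellipsoid is the interval $[z-\sqrt P,z+\sqrt P]$, so $\mathcal S=[-1,1]$ gives $p^*=1$.

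**ASSUMPTION 2.1** (archimedean assumption). There are polynomials $\lambda_i$ and SOS polynomials $\sigma_0,\sigma_j$ such that the set where $\sigma_0+\sum_i\lambda_i\phi_i-\sum_j\sigma_j\rho_j\ge0$ is compact in $\mathbb R^{n+r}$.

**THEOREM 2.2** (Nie and Demmel [12, Theorem 5.1]). *Under Assumption 2.1, $p_N^*\to p^*$ as $N\to\infty$.*

For rational data and a given $N$, the feasibility of $E_N$ is a first order statement about real numbers. It is therefore decidable by Tarski's theorem. Our concern is whether a suitable $N$ exists.

## 3. Some Theorems from Logic and Real Algebraic Geometry

Besides Tarski's theorem and elimination by Gröbner bases, we use three results. The first is the negative solution of Hilbert's tenth problem.

**THEOREM 3.1** (Davis, Putnam, Robinson, Matiyasevich; see [10]). *There is a polynomial $Q(q,b)$ with integer coefficients such that no algorithm decides, given $q\in\mathbb N$, whether $Q(q,b)=0$ for some integer vector $b$.*

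The second is the special case of [17, Theorem 9] with constraints $\phi\ge0$, $-\phi\ge0$ and a single asymptotic value.

**THEOREM 3.2** (Schweighofer [17]). *Let $W$ be the real zero set of a real polynomial $\phi$. Suppose that the polynomial $f$ is strictly positive on $W$ and tends to a finite positive limit at infinity on $W$. Then $f$ is SOS modulo $\phi$.*

The third is a global Łojasiewicz inequality. We need only that its exponent is computable from the degree and the number of variables.

**THEOREM 3.3** (Kurdyka and Spodzieja [8]). *Let $\psi\in\mathbb R[v_1,\dots,v_m]$ have degree $e\ge1$ and nonempty real zero set $V$. Put $\ell=e(6e-3)^{m-1}$. Then there is $c>0$ such that*

$$|\psi(v)|\ge c\left(\frac{\operatorname{dist}(v,V)}{1+|v|^2}\right)^{\ell}\qquad\text{for all }v\in\mathbb R^m .$$

## 4. Bounded Polynomials that Solve Diophantine Equations

Throughout this section, $H\in\mathbb Z[b_1,\dots,b_k]$ is an even polynomial of degree $d\ge2$.

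Let $Y$ be the product of a $2$-sphere and $k+1$ circles, with coordinates

$$(\xi,y)\in\mathbb R\times\mathbb C,\quad \xi^2+|y|^2=1,\qquad \theta\in\mathbb R/2\pi\mathbb Z,\qquad \alpha\in(\mathbb R/2\pi\mathbb Z)^k .$$

Put $w=\sin\theta$, and $\zeta^b=e^{ib\cdot\alpha}$ for $b\in\mathbb Z^k$. We call $b$ the *frequency* of $\zeta^b$. Let $t$ range over $\mathbb R^k$. Let $\mathcal C$ be the algebra of complex polynomial functions on $Y\times\mathbb R^k$. It is generated by $\xi,y,\bar y,e^{\pm i\theta}$, the $\zeta^b$ and the $t_j$.

We use the derivations

$$L_j=-i\left(\frac{\partial}{\partial\alpha_j}+\frac{\partial}{\partial t_j}\right),\qquad \Omega=i\left(y\frac{\partial}{\partial y}-\bar y\frac{\partial}{\partial\bar y}\right).$$

The operator $\Omega$ is the real vector field that rotates the sphere about the $\xi$-axis. For $p\in\mathcal C$ write

$$p_0=p|_{\theta=0},\qquad p_1=\frac{\partial p}{\partial\theta}\Big|_{\theta=0}.$$

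**DEFINITION 4.1.** Let $\mathcal A$ be the set of all $p\in\mathcal C$ such that

$$L^\beta p_0=0\quad\text{on }\{t=0\},\quad\text{for all }\beta\in\mathbb N^k\text{ with }1\le|\beta|_1\le d, \tag{4.1}$$

$$H(L)\,p_1=0\quad\text{on }\{t=0\}, \tag{4.2}$$

$$p_1=\Omega p_0\quad\text{on }\{t=0,\ \alpha=0\}. \tag{4.3}$$

Choose a term $H_\gamma b^\gamma\neq0$ of $H$ with $|\gamma|_1=d$, and put $\tau=t^\gamma/((-i)^d\,\gamma!\,H_\gamma)$. For $b\in\mathbb Z^k$ define

$$e_b=\zeta^b\sum_{j=0}^d\frac{(-i\,b\cdot t)^j}{j!},\qquad q_b=\zeta^b\bigl(1-H(b)\tau\bigr),\qquad F_b=y\,(1+iwq_b).$$

Note that $F_b$ is bounded exactly when $H(b)=0$. Let $\mathcal J$ be the ideal of $\mathcal C$ generated by $w^2$ and by the monomials of degree $d+1$ in $t$.

**LEMMA 4.2.** *The set $\mathcal A$ is a subalgebra of $\mathcal C$, closed under complex conjugation. It contains $\xi$, $\cos\theta$, the ideal $\mathcal J$, and all $e_b$ and $F_b$.*

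*Proof.* Let $p,g\in\mathcal A$. Then $(pg)_0=p_0g_0$ and $(pg)_1=p_0g_1+p_1g_0$. The Leibniz rule gives (4.1) and (4.3) for $pg$. Together with (4.1) for $p$ and $g$, it also gives

$$H(L)(pg)_1=p_0\,H(L)g_1+g_0\,H(L)p_1=0\qquad\text{on }\{t=0\}.$$

So $\mathcal A$ is an algebra. Each $L^\beta$ is a constant multiple of a real operator, and $H(L)$ is real because $H$ is even. Hence $\mathcal A$ is closed under conjugation.

The three conditions are immediate for $\xi$, $\cos\theta$ and the elements of $\mathcal J$.

The function $e_b$ does not involve $\theta$ or $y$. It agrees through order $d$ in $t$ with $e^{ib\cdot(\alpha-t)}$, which every $L_j$ annihilates. Thus $e_b\in\mathcal A$.

Finally, on $\{t=0\}$ we have $H(L)\zeta^b=H(b)\zeta^b$ and

$$H(L)(\zeta^b\tau)=\zeta^b\,H(b-i\partial_t)\tau=\zeta^b .$$

So $H(L)q_b=0$ there. Moreover $q_b=1$ when $t=0$ and $\alpha=0$. Since $(F_b)_0=y$, $(F_b)_1=iyq_b$ and $\Omega y=iy$, we get $F_b\in\mathcal A$. □

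If $H$ has no integer zero, then the bounded elements of $\mathcal A$ lose all information about $y$ at $\theta=0$. The next lemma is a quantitative form of this statement.

**LEMMA 4.3.** *Let $p\in\mathcal A$ be independent of $t$, and suppose that $H(b)\ne0$ for every frequency $b$ occurring in $p$. Then $p_0$ is a polynomial in $\xi$ alone.*

*Proof.* By (4.1) with $|\beta|_1=1$, the function $p_0$ is independent of $\alpha$. Write $p_1=\sum_b g_b\zeta^b$, where the $g_b$ are functions on the sphere. Condition (4.2) says that $H(b)g_b=0$ for all $b$, so $p_1=0$. Now (4.3) gives $\Omega p_0=0$. Averaging over rotations shows that $p_0$ is a polynomial in $\xi$ and $|y|^2=1-\xi^2$. □

Next we choose coordinates from $\mathcal A$. Let $\mathcal U$ be the complex span of the functions

$$g\,e^{ij\theta}\zeta^bt^\beta,\qquad g\in\{1,\xi,y,\bar y\},\quad |j|\le3,\quad |b|_1\le1,\quad |\beta|_1\le5d,$$

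and put $\mathcal G=\mathcal A\cap\mathcal U$. Use the real coordinates $\xi$, $\operatorname{Re}y$, $\operatorname{Im}y$, $t$ and the sines and cosines of the angles. In these coordinates, (4.1)–(4.3) are linear equations with rational coefficients.

Linear algebra therefore produces a basis $\Phi_1,\dots,\Phi_m$ of $\mathcal G$ consisting of polynomials with rational coefficients in the real coordinates. We take $\Phi_1=\xi$, and define

$$\Phi=(\Phi_1,\dots,\Phi_m):Y\times\mathbb R^k\to\mathbb R^m,\qquad V=\Phi(Y\times\mathbb R^k).$$

**LEMMA 4.4.** *One can compute an SOS polynomial $\psi\in\mathbb Z[v_1,\dots,v_m]$ whose real zero set is $V$. Both $m$ and $\deg\psi$ are bounded in terms of $k$ and $d$.*

*Proof.* By elimination, compute generators $\psi_j\in\mathbb Z[v]$ of the ideal of polynomial relations among $\Phi_1,\dots,\Phi_m$. Put $\psi=\sum_j\psi_j^2$. The bounds follow from $m\le\dim\mathcal U$ and the degree bound for Gröbner bases [6]. Clearly $\psi$ vanishes on $V$.

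For the converse, let $\mathcal A'=\mathbb C[\Phi_1,\dots,\Phi_m]$. We claim that

$$\mathcal A'[t_1,\dots,t_k,w]=\mathcal C .$$

The left side contains $\xi$, $\cos\theta$ and $\sin\theta$. If $b$ is plus or minus the $j$th unit vector, it contains $e_b$ and $\zeta^bt_j^{d+1}$. The polynomials $\zeta^{-b}e_b$ and $t_j^{d+1}$ are coprime in $\mathbb C[t_j]$, so it contains $\zeta^b$. Since $q_0$ is a polynomial in $t$, it also contains

$$y=F_0\,(1-iwq_0)-(yw^2)\,q_0^2,$$

and likewise $\bar y$. This proves the claim. As $t_j^{d+1}$ and $w^2$ lie in $\mathcal G$, the algebra $\mathcal C$ is integral over $\mathcal A'$.

A real zero $v$ of $\psi$ defines a homomorphism $\chi:\mathcal A'\to\mathbb C$ with $\chi(\Phi_j)=v_j$. By integrality, $\chi$ extends to $\mathcal C$. The functions $t_j^{d+1},t_j^{d+2},w^2,w^3$ are real linear combinations of the $\Phi_j$, so $\chi$ is real on them. Hence $\chi(t_j)$ and $\chi(w)$ are real.

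By the claim, $\chi$ commutes with conjugation on all of $\mathcal C$. It is therefore evaluation at a point of $Y\times\mathbb R^k$, and $v\in V$. □

The next lemma is the main step. Its essential feature is that the exponent $12$ does not depend on the size of the integer zero.

**LEMMA 4.5.** *Suppose that $H$ has an integer zero. Then there is an SOS polynomial $\sigma\in\mathbb R[v]$ such that $\sigma=1-v_1^2$ on $V$ and, for every $c>0$,*

$$\sigma(v)-(1-v_1^2)\to0\qquad\text{as }|v|\to\infty\text{ with }\operatorname{dist}(v,V)\le c\,|v|^{-12}.$$

*Proof.* Call $G\in\mathcal C$ *liftable* if there is $\widehat G\in\mathbb C[v]$ with $\widehat G\circ\Phi=G$ such that, for each $c>0$,

$$\widehat G(v)-G(\pi)=O(|v|^{-2})$$

uniformly over all $v\in\mathbb R^m$ and $\pi\in Y\times\mathbb R^k$ satisfying

$$|v|\ge1,\qquad |v-\Phi(\pi)|\le c\,|v|^{-12}. \tag{4.4}$$

The implied constants may depend on $G$ and $c$. The liftable functions form a vector space.

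*Step 1. Suppose that $G=\zeta^bg$ belongs to $\mathcal A$, where $b\in\mathbb Z^k$ and $g\in\mathcal U$ has degree at most $2d$ in $t$. Then $G$ is liftable.*

For $a\in\mathbb Z^k$ put $\delta_a=1-e_ae_{-a}$. This is a polynomial in $t$ of degree at most $2d$, with no terms of degree at most $d$. Define a column and a row by

$$C_a=\begin{bmatrix}e_a\\ \zeta^a\delta_a\end{bmatrix},\qquad R_a=\begin{bmatrix}e_{-a}(1+\delta_a)&\ \zeta^{-a}\delta_a\end{bmatrix}.$$

Their entries lie in $\mathcal A$ by Lemma 4.2, and

$$R_aC_a=(1-\delta_a)(1+\delta_a)+\delta_a^2=1. \tag{4.5}$$

The entries of $C_a$ are $\zeta^a$ times polynomials in $t$ of degree at most $2d$. Those of $R_a$ are $\zeta^{-a}$ times polynomials in $t$ of degree at most $3d$.

Choose a lattice path $0=a_0,a_1,\dots,a_l=b$ with unit steps, and put

$$M_j=C_{a_j}R_{a_{j-1}}\quad(1\le j\le l),\qquad M_{l+1}=G\,R_b .$$

All entries of these matrices lie in $\mathcal A\cap\mathcal U=\mathcal G$. So $M_j=\widehat M_j\circ\Phi$, where $\widehat M_j(v)$ is a matrix of linear forms. Since $C_0=(1,0)^T$ is constant, we can define the polynomial

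$$\widehat G(v)=\widehat M_{l+1}(v)\,\widehat M_l(v)\cdots\widehat M_1(v)\,C_0 .$$

By (4.5), $\widehat G\circ\Phi=G$.

More generally, (4.5) shows that every product of consecutive factors telescopes. The product $M_j\cdots M_{s+1}$ equals $C_{a_j}R_{a_s}$ if $j\le l$, and it equals $GR_{a_s}$ if $j=l+1$. Thus it has degree at most $5d$ in $t$, whatever its length.

Now assume (4.4). Each $t_j^{d+1}$ is a linear form in $\Phi$, so $|t|^{d+1}=O(|v|)$ at $\pi$. Since $Y$ is compact, every product of consecutive factors is $O(|v|^5)$ at $\pi$.

Put $\Delta=v-\Phi(\pi)$, substitute $\widehat M_j(v)=M_j(\pi)+\widehat M_j(\Delta)$ in $\widehat G(v)$, and expand. The term without $\Delta$ is $G(\pi)$. Any other term has $\nu\ge1$ factors of size $O(|v|^{-12})$, and its remaining factors form at most $\nu+1$ consecutive blocks. Such a term is

$$O\bigl(|v|^{5(\nu+1)-12\nu}\bigr)=O(|v|^{-2}).$$

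There are finitely many terms, so $G$ is liftable.

*Step 2. Every $F_b$ is liftable.*

Step 1 applies to $F_0$. It also applies to $F_b-F_{b'}$ when $|b-b'|_1=1$, because

$$F_b-F_{b'}=\zeta^{b'}\cdot iyw\Bigl(\zeta^{b-b'}\bigl(1-H(b)\tau\bigr)-\bigl(1-H(b')\tau\bigr)\Bigr).$$

Summing along a lattice path proves the assertion.

*Step 3. A sum of squares identity.*

Let $a\in\mathbb Z^k$ satisfy $H(a)=H(-a)=0$, and put $u=w\cos(a\cdot\alpha)$. Direct expansion gives

$$\Bigl|1+iu-\frac{u^2}{2}-\frac{iu^3}{4}\Bigr|^2=1-\frac{u^4(4-u^2)}{16},\qquad 4-u^2=3+\cos^2\theta+w^2\sin^2(a\cdot\alpha).$$

Multiplying the first identity by $|y|^2=1-\xi^2$, we obtain

$$1-\xi^2=|G_1|^2+|G_2|^2+|G_3|^2+|G_4|^2, \tag{4.6}$$

where

$$G_1=y\Bigl(1+iu-\frac{u^2}{2}-\frac{iu^3}{4}\Bigr),\qquad G_2=\frac{\sqrt3}{4}\,yu^2,$$

$$G_3=\frac14\,yu^2\cos\theta,\qquad G_4=\frac14\,yu^2w\sin(a\cdot\alpha).$$

Because $H(\pm a)=0$, we have $y(1+iu)=\frac12(F_a+F_{-a})$, which is liftable by Step 2. All other terms of $G_1,\dots,G_4$ are linear combinations of functions

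$$\zeta^byw^2,\qquad \zeta^byw^3,\qquad \zeta^byw^2\cos\theta .$$

These lie in $\mathcal J\subset\mathcal A$ and are liftable by Step 1. Hence every $G_j$ is liftable.

For real $v$, put $\sigma(v)=\sum_j|\widehat G_j(v)|^2$. Separating real and imaginary parts shows that $\sigma$ is SOS. By (4.6), $\sigma=1-v_1^2$ on $V$.

The $G_j$ do not involve $t$, so they are bounded. Under (4.4) we therefore have

$$\sigma(v)=1-\xi(\pi)^2+O(|v|^{-2})=1-v_1^2+O(|v|^{-2}).$$

Since $V$ is closed, we may take $\Phi(\pi)$ to be a point of $V$ nearest to $v$. This gives the stated limit. □

## 5. Deciding Whether an Ellipsoid Is Found

We now define the equation. Let $\psi$ be as in Lemma 4.4, and let $\ell$ be its exponent in Theorem 3.3. For a positive integer $\kappa$, chosen below, put

$$\Psi(v)=\kappa\,(1+|v|^2)^{7\ell}\,\psi(v).$$

This polynomial is SOS, and its real zero set is $V$. The parameters are $\mu=(v,\eta)\in\mathbb R^m\times\mathbb R$, and the equation is

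$$\phi(x,\mu)=x^2+\eta^2\bigl(4-v_1^2+\Psi(v)\bigr)+\Psi(v)-1=0. \tag{5.1}$$

Let $W$ be its real solution set.

**THEOREM 5.1.** *Given a nonconstant even polynomial $H\in\mathbb Z[b_1,\dots,b_k]$, one can compute a polynomial $\phi\in\mathbb Z[x,\mu_1,\dots,\mu_r]$, with $r$ and $D=\deg\phi$ bounded in terms of $k$ and $\deg H$, such that the system $\phi=0$ has the following properties.*

1. *The complex hypersurface $\phi=0$ is irreducible, $\nabla\phi$ vanishes nowhere on it, and $\mathcal S=[-1,1]$.*
2. *If $H$ has an integer zero, then $1-x^2$ is SOS modulo $\phi$. Hence $p_N^*=p^*=1$ for all large $N$.*
3. *If $H$ has no integer zero with $|b|_1\le(N+D)/2$, then $E_N$ is infeasible.*
4. *If $H$ has no integer zero, then every $f\in\mathbb R[x]$ that is SOS modulo $\phi$ is nonnegative on $\mathbb R$.*

*Proof.* **Choice of $\kappa$.** Theorem 3.3 gives $c>0$, independent of $\kappa$, such that

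$$\Psi(v)\ge\kappa c\,\bigl((1+|v|^2)^6\operatorname{dist}(v,V)\bigr)^\ell. \tag{5.2}$$

On $V$ we have $|v_1|\le1$. So $v_1^2>2$ implies $\operatorname{dist}(v,V)\ge\sqrt2-1$. By (5.2), all large $\kappa$ therefore satisfy

$$v_1^2\le2+\Psi(v)\qquad\text{for all }v\in\mathbb R^m. \tag{5.3}$$

Write $h=4-v_1^2+\Psi$. At a complex point with $\phi=0$ and $\nabla\phi=0$, we have $x=0$ and $\eta h=0$, and hence $\Psi=1$. We also have

$$(1+\eta^2)\nabla\Psi=(2\eta^2v_1,0,\dots,0).$$

If $\eta=0$, then $1/\kappa$ is a critical value of the fixed polynomial $\Psi/\kappa$. If $\eta\ne0$, then $h=0$, so $v_1^2=5$ and $1+\eta^2\ne0$. In that case $1/\kappa$ is a critical value of the restriction of $\Psi/\kappa$ to one of the hyperplanes $v_1=\pm\sqrt5$.

A complex polynomial has finitely many critical values. So the hypersurface is nonsingular for all but finitely many $\kappa$. Both nonsingularity and (5.3) are decidable by Tarski's theorem, and we take the least $\kappa$ with both properties. The bounds on $r$ and $D$ follow from Lemma 4.4 and the formula for $\ell$.

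**Proof of 1.** We have $\phi=x^2-(1-\Psi-h\eta^2)$. The polynomial in parentheses is quadratic in $\eta$, with no linear term and with nonzero constant and leading coefficients. It is therefore not a square in $\mathbb C[v,\eta]$, and $\phi$ is irreducible.

By (5.3), $h\ge2$ on $\mathbb R^m$. From (5.1)–(5.3), every point of $W$ satisfies

$$x^2\le1,\qquad \eta^2\le\tfrac12,\qquad \Psi\le1,\qquad v_1^2\le3,\qquad \operatorname{dist}(v,V)\le c'(1+|v|^2)^{-6} \tag{5.4}$$

for a constant $c'$. Conversely, for any $v\in V$ and $x\in[-1,1]$, equation (5.1) has a real solution $\eta$. Hence $\mathcal S=[-1,1]$.

**Proof of 2.** Let $\sigma$ be given by Lemma 4.5. By (5.4), a point of $W$ tends to infinity only if $|v|\to\infty$, and then $\sigma-(1-v_1^2)\to0$. In particular $\sigma$ is bounded on $W$.

The polynomial $\Psi_1=\Psi/(1+|v|^2)$ takes values in $[0,1]$ on $W$ and tends to $0$ at infinity on $W$. So for each $j\ge1$ the polynomial

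$$f_j=4-v_1^2-(1-\Psi_1)^{2j}\sigma$$

tends to $3$ at infinity on $W$.

We show that $f_j>0$ on $W$ for large $j$. Let $Z$ be the subset of $W$ where $\sigma\ge4-v_1^2$. On $W\setminus Z$ we have $f_j\ge4-v_1^2-\sigma>0$.

The set $Z$ is compact, because $4-v_1^2-\sigma\to3$ at infinity on $W$. It contains no point with $v\in V$, because there $\sigma=1-v_1^2$. Hence $\Psi_1$ is bounded away from zero on $Z$. For large $j$ it follows that

$$(1-\Psi_1)^{2j}\sigma<1\le4-v_1^2\qquad\text{on }Z .$$

For such $j$, Theorem 3.2 shows that $f_j$ is SOS modulo $\phi$. The same is then true of

$$1-x^2=\eta^2\bigl(f_j+(1-\Psi_1)^{2j}\sigma+\Psi\bigr)+\Psi-\phi .$$

**Proof of 3 and 4.** We prove a slightly more general statement, which is used again in Section 5.1.

*Claim. Suppose that $H$ has no integer zero with $|b|_1\le\nu$. Let $\Lambda>1$ and $f\in\mathbb R[x]$, and suppose that*

$$f=\sigma_0+(\Lambda-x^2)\,\sigma_1\qquad\text{on }W, \tag{5.5}$$

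*where $\sigma_0,\sigma_1$ are sums of squares of polynomials of degree at most $\nu$. Then $f\ge0$ on $[-\sqrt\Lambda,\sqrt\Lambda]$.*

Let $g(x,v,\eta)$ be one of the polynomials that are squared in (5.5). On $W$ the function $f$ is bounded and $\Lambda-x^2\ge\Lambda-1>0$. So $g$ is bounded on $W$.

Substituting $v=\Phi$ turns $\phi$ into

$$\phi_0=x^2+(4-\xi^2)\eta^2-1 .$$

This polynomial is monic in $x$. Division by it gives

$$g(x,\Phi,\eta)\equiv\sum_{s\in\{0,1\}}\sum_j g_{sj}\,x^s\eta^j\pmod{\phi_0}.$$

The coefficients $g_{sj}$ are real-valued elements of $\mathcal A$. All their frequencies satisfy $|b|_1\le\nu$, since those of the components of $\Phi$ satisfy $|b|_1\le1$.

Fix a point of $Y$, and a point $(x,\eta)$ of the corresponding ellipse $\phi_0=0$. Then $(x,\Phi,\eta)\in W$ for every $t\in\mathbb R^k$. So $\sum g_{sj}x^s\eta^j$ is a bounded polynomial in $t$, and hence is constant in $t$. The monomials $x^s\eta^j$ with $s\le1$ are linearly independent on the ellipse. Therefore each $g_{sj}$ is independent of $t$. By Lemma 4.3, its restriction to $\theta=0$ is a real polynomial in $\xi$.

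Restricting (5.5) to $v=\Phi$ and $\theta=0$, we thus obtain SOS polynomials $\tilde\sigma_0,\tilde\sigma_1\in\mathbb R[\xi,x,\eta]$ with

$$f=\tilde\sigma_0+(\Lambda-x^2)\,\tilde\sigma_1 \tag{5.6}$$

whenever $\phi_0=0$ and $|\xi|\le1$.

Divide the difference of the two sides of (5.6) by $\phi_0$. In the remainder, the coefficient of each $x^s\eta^j$ is a polynomial in $\xi$ that vanishes on $[-1,1]$, so it is zero. Hence (5.6) holds on the whole surface $\phi_0=0$ in $\mathbb R^3$, with no restriction on $\xi$.

On this surface $x$ takes every real value: use $\xi=0$ for $|x|\le1$, and $\xi=3$ for $|x|\ge1$. The claim follows.

If $\sigma_1=0$, then $\Lambda$ is arbitrary and the claim gives $f\ge0$ on $\mathbb R$. This proves 4. A feasible point of $E_N$ expresses $f_{P,z}$ on $W$ as a sum of squares of polynomials of degree at most $(N+D)/2$. Since $f_{P,z}$ is negative for large $x$, this also proves 3. □

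**COROLLARY 5.2.** *There are absolute constants $r_0$ and $D_0$ for which the following holds. Consider the single equations $\phi(x,\mu)=0$ with integer coefficients, $n=1$, $r\le r_0$ and $\deg\phi\le D_0$ that satisfy property 1 of Theorem 5.1.*

1. *No algorithm decides whether $E_N$ is feasible for some $N$.*
2. *No algorithm decides whether $p_N^*\to p^*$.*
3. *No computable function of the input length bounds the first feasible degree, even among the equations for which some $E_N$ is exact.*

*Proof.* With $Q$ as in Theorem 3.1, apply Theorem 5.1 to

$$H_q(b_0,b)=b_0^2+Q(q,b)^2\,Q(q,-b)^2 .$$

This polynomial is even and nonconstant, and its degree and number of variables are bounded independently of $q$. It has an integer zero exactly when $Q(q,\cdot)$ has one. This proves 1 and 2.

Given a bound as in 3, we could decide whether $H_q$ has an integer zero by testing the feasibility of a single $E_N$. □

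**REMARK.**

(i) Degree two suffices if several equations are allowed. Introduce new parameters, each equal to a product of two earlier variables, until $\phi$ becomes linear. The coordinate ring is unchanged, and the number of parameters remains bounded.

(ii) The theorem also applies to the SOS lower bounds of Lasserre [9] for minimizing $x$ subject to $\phi=0$. Since $2(1+x)=(1+x)^2+(1-x^2)$, these bounds either equal the minimum $-1$ from some order on, or equal $-\infty$ at every order.

(iii) The constants $r_0$ and $D_0$ from this proof are very large. We make no claim about systems with few parameters.

(iv) Section 5.1 of [12] allows $f_{P,z}$ to be multiplied by an SOS polynomial chosen in advance. Our results concern the choice $1$, which is the one used in $E_N$.

### 5.1. ALTERNATIVE FORMULATIONS

One might try to help the method by bounding $x$ in advance, by making the solution set compact, or by enforcing Assumption 2.1 with a large ball. Undecidability persists in each case, in the forms given below.

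Let $v^\circ\in V$ be the value of $\Phi$ at $\xi=1$, $y=0$, $\theta=0$, $\alpha=0$, $t=0$. This is a rational point. Fix an integer $a_0\ge1+|v^\circ|^2$.

**THEOREM 5.3.** *Let $H$ and $\phi$ be as in Theorem 5.1. Each of the following systems has $\mathcal S=[-1,1]$.*

1. *Add to $\phi=0$ the inequality $x^2\le\Lambda$, for an integer $\Lambda>1$. If $H$ has an integer zero, then $p_N^*=1$ for all large $N$. Otherwise $p_N^*=\Lambda$ for all $N$. Hence no algorithm computes $\lim_Np_N^*$ within a constant factor, even for systems on which every $E_N$ is feasible.*

2. *Add two parameters $u_1,u_2$ and the inequalities*
$$u_1\ge1+|v|^2,\qquad u_2\ge1,\qquad u_1u_2\le a_0 .$$
*Then the full solution set is compact. If $H$ has an integer zero, then $p_N^*=1$ for all large $N$. Otherwise every $E_N$ is infeasible.*

3. *Add the inequality $x^2+|\mu|^2\le a$, where $a\ge a_0$. Then Assumption 2.1 holds, and there is a least degree $N(a)$ with $p^*_{N(a)}\le2$. If $H$ has an integer zero, then $N(a)$ is bounded independently of $a$. Otherwise $N(a)\to\infty$ as $a\to\infty$.*

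*Proof.* In each system, the solutions with $v=v^\circ$ already project onto $[-1,1]$. If $H$ has an integer zero, the certificate of Theorem 5.1(2) remains valid, with zero multipliers for the new inequalities. So assume that $H$ has no integer zero.

1\. The choice $P=\Lambda$, $z=0$ is feasible at every degree. By the Claim in the proof of Theorem 5.1, every feasible interval contains $[-\sqrt\Lambda,\sqrt\Lambda]$. Thus $p_N^*=\Lambda$. An approximation of the limit within a factor smaller than $\sqrt\Lambda$ would distinguish the two cases, and $\Lambda$ is arbitrary.

For the other two parts we use a consequence of Theorem 5.1(1). Since the hypersurface is irreducible and nonsingular, a polynomial that vanishes on a nonempty open subset of $W$ is divisible by $\phi$. In particular, $\mathbb R[W]=\mathbb R[x,\mu]/(\phi)$ is the ring of polynomial functions on $W$.

2\. The inequalities bound $u_1$, $u_2$ and $v$, while (5.4) bounds $x$ and $\eta$. So the solution set is compact. We use the parity argument from the example of Jacobi and Prestel [22]. A feasible point of $E_N$ gives an identity

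$$f_{P,z}=\sigma_0+\sigma_1\,(u_1-1-|v|^2)+\sigma_2\,(u_2-1)+\sigma_3\,(a_0-u_1u_2)$$

in $\mathbb R[W][u_1,u_2]$, where the $\sigma_j$ are sums of squares.

Order the monomials in $u_1,u_2$ lexicographically. A sum of squares of nonzero functions on $W$ is nonzero. Hence the leading monomial of a nonzero $\sigma_j$ has even exponents. The leading exponents of the four terms, when they are nonzero, therefore have the distinct parities $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$.

The largest leading monomial cannot cancel, so it must be $1$. Thus $\sigma_1=\sigma_2=\sigma_3=0$, and $f_{P,z}$ is SOS modulo $\phi$. This contradicts Theorem 5.1(4).

3\. The number $N(a)$ exists by Theorem 2.2. Suppose that it stays bounded along a sequence $a\to\infty$. Then there are identities

$$P_a-(x-z_a)^2=\sigma_{0,a}+\Bigl(1-\frac{x^2+|\mu|^2}{a}\Bigr)\sigma_{1,a}\qquad\text{on }W$$

with $0<P_a\le3$. The centers $z_a$ are bounded, because the intervals contain $[-1,1]$.

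The $\sigma_{j,a}$ are sums of squares of elements of one finite dimensional subspace of $\mathbb R[W]$. By diagonalizing Gram matrices, we may take the number of squares to be the dimension of that subspace.

Fix a compact set $W_0\subset W$ with nonempty interior in $W$. For large $a$, the factor in parentheses is at least $1/2$ on $W_0$. So all the squared functions are uniformly bounded on $W_0$. The supremum over $W_0$ is a norm on the subspace, and we may pass to a convergent subsequence.

In the limit, some polynomial $P-(x-z)^2$ is SOS modulo $\phi$. This again contradicts Theorem 5.1(4). □

**REMARK.** In part 2 it is essential that $E_N$ uses no products of the inequalities. With those products, Schmüdgen's theorem [15] gives convergence on every compact solution set. In Theorem 5.1 and in parts 1 and 3 there is at most one inequality, so allowing products changes nothing.

## 6. Examples

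The following two families are obtained from Theorem 5.1. In each of them $r$ and $D$ are bounded independently of the positive integer $q$, and the minimum ellipsoid is always $[-1,1]$.

**EXAMPLE 1.** Let $k=1$ and $H(b)=b^2-q$. The method finds an ellipsoid if and only if $q$ is a perfect square. In that case it is eventually exact, but every feasible degree satisfies

$$N\ge2\sqrt q-D .$$

So quadratic $H$ already rules out a bound on the first feasible degree in terms of $n$, $r$, $D$ and the set $\mathcal S$.

**EXAMPLE 2.** Let $k=2$ and $H(b)=b_1^2-qb_2^2+1$, where $q$ is not a square. The integer zeros of $H$ are the solutions of the negative Pell equation. By the classical criterion for that equation, the method returns $[-1,1]$ at a finite degree when the continued fraction of $\sqrt q$ has odd period. When the period is even, it returns no bound at any degree.
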